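\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{o}_{\Prob}}
\newcommand{\Op}{\mathrm{O}_{\Prob}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\Rightarrow}
\newcommand{\dist}{\operatorname{dist}}
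\DeclareMathOperator*{\argmax}{arg\,max}

\title{Wald Inference under Variance-Aware UCB\\with Arbitrary Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald intervals are valid under several UCB policies when the same arms are offered in every round, but what if the decision problem keeps changing? We study variance-aware UCB with a fixed number of arms, where each round offers an arbitrary family of subsets of the arms, with arbitrary known side payoffs. Our only assumption on this environment is that it is independent of the rewards. We bound, at all times, the relative distance between each pull count and its noise-free counterpart. The bound depends on the ratio $\beta$ of the arm's standard deviation to the largest one, and not on the means or the environment. If $\beta\geq(\log T)^{-\alpha}$ with $\alpha<3/4$ and the effective sample sizes diverge, the Wald statistic is asymptotically standard normal, uniformly over linear targets. The exponent is sharp: the two-arm instability found by Fan, Han, Lv, Xu and Zhou is the worst case over all combinatorial structures and all environments. For fixed targets, the Gaussian limit persists for $\alpha<5/6$, where the counts can be unstable even conditionally on the environment. A floor on the estimated standard deviations removes the restriction on $\beta$ and adds $o(\sqrt T)$ to the regret bound. The proofs rest on (i) a potential function of perceptron-cycling type whose constants are uniform over diagonal metrics; and (ii) an auxiliary policy driven by a smoothed, asymptotically negligible part of the data.
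\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a platform that uses upper confidence bounds (UCBs) to decide which items to display, which pairs to match, or which route to take. Items go out of stock, prices move, and different users are eligible for different options. At the end of the experiment, an analyst computes the sample mean and standard error of each item and reports the usual confidence intervals. The sample sizes were chosen by looking at the rewards, so these intervals need a justification.

The standard justification is the stability condition of Lai and Wei \cite{LW}, which asks that each pull count be asymptotically equivalent to a deterministic sequence. Canonical UCB with a fixed set of arms is stable \cite{KZ21,KZ24,HKZ}. Fan, Han, Lv, Xu and Zhou \cite{FHLXZ} showed that variance-aware UCB is more delicate. With two arms, the noise of one arm can determine the count of the other, once the ratio of their standard deviations falls to order $(\log T)^{-3/4}$. The Wald statistic then fails to be Gaussian uniformly over linear targets, although it remains Gaussian for each fixed target.

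These analyses use the fact that the same arms compete one against another in every round. The final indices are then nearly equal, and a balancing equation locates the counts. There is no such equation when arms are selected in groups and the available groups change. An error in one index alters the counts of the arms that compete with it or accompany it. These in turn affect other arms, whose counts and variances may be of very different orders, and the environment has $T$ rounds in which to accumulate the effects. This leads to two questions:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \emph{Stability:} How far can reward noise move the pull counts, in the worst case over all sequences of action sets?
\item \emph{Inference:} When is Wald inference valid in every environment, and does it survive beyond the point at which noise moves the counts at first order?
\end{enumerate}

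\subsection{Model and policy}\label{sec:model}

Fix the number of arms $K$. Arm $j$ has i.i.d.\ rewards $X_{j,1},X_{j,2},\ldots$ in $[0,1]$, with mean $\mu_j$ and variance $\sigma_j^2$, and the $K$ sequences are independent. The laws may change with the horizon $T$. We assume $\bar\sigma:=\max_j\sigma_j>0$. Let $\bar X_{j,n}$ and $\hat\sigma_{j,n}^2$ be the mean and variance of the empirical distribution of the first $n$ rewards.

An \emph{environment} is a sequence $(\cA_t,g_t)_{t\leq T}$. Here $\cA_t\subseteq\{0,1\}^K$ is a nonempty set of actions, and $g_t:\cA_t\to\R$ is a known side payoff. Action $a$ earns $g_t(a)$, and it collects and reveals the next reward of every arm with $a_j=1$. The environment may be random, with any law, provided it is independent of the reward sequences. In particular, it may be designed by an adversary who knows the policy and the reward laws. The model includes ordinary and sleeping bandits, slates, matchings and paths under changing constraints, and finitely many contexts arriving in any order, with one arm for each context--treatment pair.

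Let $c_T=\rho\log T$ with $\rho>1$ fixed, and let $f_T\in[0,1]$. The index of arm $j$ is
\begin{align*}
 U_j(n)=\bar X_{j,n}+\hat B_j(n),\qquad
 \hat B_j(n)=\Big((\hat\sigma_{j,n}\vee f_T)\sqrt{\frac{c_T}{n}}\Big)\vee\frac{c_T}{n}.
\end{align*}
The choice $f_T=0$ gives the index of \cite{FHLXZ}; we call $f_T$ the \emph{floor}. Every arm starts with $n_0=\lceil\sqrt{c_T}\rceil$ observations. With $n_{j,0}=n_0$, the policy chooses
\begin{align}\label{eq:policy}
 a_t\in\argmax_{a\in\cA_t}\Big\{g_t(a)+\sum_{j}a_jU_j(n_{j,t-1})\Big\},\qquad n_{j,t}=n_{j,t-1}+a_{t,j},
\end{align}
using a fixed ordering of the actions to break ties.

\subsection{Overview of the results}

Our conditions are stated in terms of
\begin{align*}
 \omega_j=\sigma_j\vee f_T,\qquad \beta_j=\omega_j/\bar\sigma .
\end{align*}

\paragraph{Allocation stability.}
We compare the policy with the same rule run on population indices. Theorem~\ref{thm:counts} shows that, up to powers of $\log\log T$, the relative difference between the two counts of arm $j$ is at most
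\begin{align*}
 \big(c_T^{3/4}\beta_j\big)^{-2/3}+c_T^{-1/4}.
\end{align*}
This holds at all times simultaneously, for all means and all environments.

\paragraph{Gaussian inference.}
Suppose that the arms entering the target have diverging effective sample sizes and satisfy $\beta_j\geq c_T^{-\alpha}$. For $\alpha<3/4$, the Wald statistic is asymptotically standard normal uniformly over the coefficients, and this is false at $\alpha=3/4$ (Theorem~\ref{thm:uniform}). The positive statement covers all fixed reward laws, for targets supported on arms of positive variance. Without a floor, every fixed target has a standard normal limit in the larger range $\alpha<5/6$ (Theorem~\ref{thm:fixed}). Finally, the floor $f_T=c_T^{-\alpha}$ gives uniform Wald inference without any condition on the variance ratios if and only if $\alpha<3/4$ (Corollary~\ref{cor:floor}).

\subsection{Related work}

\paragraph{Variance-dependent and combinatorial exploration.}
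Empirical variances were used in exploration bonuses by Audibert, Munos and Szepesv\'ari \cite{AMS}. Passing per-arm indices to a combinatorial optimizer is the approach of \cite{GKJ,CWY,KWAS}, and variance-aware versions appear in \cite{MM}. Changing availability is studied in \cite{KNS}. These papers bound regret. Xie, Cao and Xu \cite{XCX} study the trade-off between regret and estimation error in combinatorial bandits, using policies with added randomization.

\paragraph{Inference after adaptive sampling.}
Stability is known for canonical UCB \cite{KZ21,KZ24,HKZ}, for optimistic versions of Thompson sampling \cite{YZ}, and for regularized policies \cite{HSCPK}. It fails for minimax-optimal policies \cite{PK,CL}. Shen et al.\ \cite{SZKGKB} weaken it to a condition in the direction of the target, and Wang, Chen and Lu \cite{WCL} compute the bias under stable index policies. Reweighted estimators \cite{HHZWA} and confidence sequences \cite{HRMS} avoid stability by changing the inferential procedure. We are not aware of an earlier justification of the ordinary Wald statistic under a UCB policy with arbitrary changing action sets.

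The closest work is \cite{FHLXZ}. We use its two-arm theorems for our lower bound. We also borrow its idea of normalizing by a random count that is independent of the rewards under study. Its fixed-target theorem needs no condition on the variance ratio, so in the two-arm setting it is not contained in ours.

\paragraph{Sensitivity of greedy dynamics.}
The perceptron cycling theorem \cite{BL} bounds a sequence whose steps come from a finite set and never point away from the origin. Its continuous analogue is the Lipschitz property of polyhedral Skorokhod maps with normal reflection \cite{DI}. Taking a maximum over subspaces to build a Lyapunov function comes from that literature; see Krej\v{c}\'i and Vladimirov \cite{KV}. The constants in these arguments depend on angles between the steps, and in our metrics these angles degenerate. Lemma~\ref{lem:potential} removes this dependence and lets the metric change with time. For a single projection, uniformity over diagonal metrics is the bound of Stewart \cite{St} and Todd \cite{To}. Energies of the kind used below also occur in uniqueness proofs for rate-independent evolutions \cite{MT,BKS}.

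\paragraph{Asymptotic notation.}
Write $\ell_T=\log\log T$. In proofs we abbreviate $c_T$ and $\ell_T$ to $c$ and $\ell$, and we take $T$ sufficiently large. Constants in $\lesssim$ and $\asymp$ may depend on $K$, $\rho$, fixed exponents and a fixed coefficient vector. They never depend on the reward laws, the floor, or the environment.

\paragraph{Organization.}
Section~\ref{sec:stability} gives the count bound, and Section~\ref{sec:inference} treats Wald inference. Section~\ref{sec:floor} studies the floor and its cost. Section~\ref{sec:discussion} describes what remains open. The proofs are in the appendices.

\section{Allocation stability}\label{sec:stability}

\subsection{Reference counts}

Let $B_j(n)=(\omega_j\sqrt{c_T/n})\vee(c_T/n)$. The \emph{reference counts} $n^\star_{j,t}$ are obtained by running \eqref{eq:policy} with $\mu_j+B_j$ in place of $U_j$. They are determined by the environment and the population parameters.

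\begin{theorem}\label{thm:counts}
There is a constant $C=C(K,\rho)$ such that the following holds for all $T\geq C$, all reward laws, all floors and all environments. With probability at least $1-C/\log T$, for every $t\leq T$ and every arm with $\beta_j>0$,
\begin{align}\label{eq:counts}
 \frac{|n_{j,t}-n^\star_{j,t}|}{n_{j,t}\vee n^\star_{j,t}}
 \leq C\ell_T^{1+K/2}\Big\{\big(c_T^{3/4}\beta_j\big)^{-2/3}+\big(c_T\vee\omega_j^2n^\star_{j,t}\big)^{-1/4}\Big\}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:stability}. An arm with $\beta_j\geq c_T^{-\alpha}$ and $\alpha<3/4$ is therefore stable conditionally on the environment, whether or not the other arms are. Unconditionally, its count can be as random as the environment makes it.

\subsection{The stability boundary}

We explain informally where the exponent comes from. Near count $n$, an index error $y$ is offset by about $my$ pulls, where $m=n/B_j(n)$. We call $m$ the \emph{mass} of the arm, and we assign the \emph{energy} $\delta^2/m$ to a count error $\delta$. A sample-mean error of size $\sigma_j/\sqrt n$ has energy
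\begin{align}\label{eq:noise-energy}
 \frac{m\sigma_j^2}{n}=\frac{\sigma_j^2}{B_j(n)}\leq\Big(\frac{\bar\sigma^4m}{c_T}\Big)^{1/3},
\end{align}
where the inequality follows by cubing and using $B_j(n)^2\geq c_T\sigma_j^2/n$. A count error of order $n$ has energy of order $nB_j(n)$. The ratio of the right side of \eqref{eq:noise-energy} to $nB_j(n)$ is at most $(c_T^{3/4}\beta_j)^{-4/3}$, the square of the first term in \eqref{eq:counts}. We must therefore show that an arm can only acquire as much energy as noise supplies at masses up to its own.

Adding the energies of all arms does not achieve this, because the heaviest arms dominate the sum. We instead fix a level $M$ and leave out the heavier arms. Their index errors then perturb every decision about the remaining arms by some amount $\eps$. Paying $\eps$ in each round would be far too expensive. The next lemma reduces the total charge to $O(\eps^2M)$, regardless of the number of rounds and of the spread of the masses.

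\subsection{A potential that is uniform over masses}

For $m\in(0,\infty)^d$, write $\langle x,y\rangle_m=\sum_jx_jy_j/m_j$ and $\|x\|_m^2=\langle x,x\rangle_m$. Let $\bar m_j=2^{\lceil\log_2m_j\rceil}$ be the rounded mass.

\begin{lemma}\label{lem:potential}
Fix $d\geq1$ and $\eps>0$. There are maps $\Psi_m:\R^d\to[0,\infty)$ and $\gamma_m:\R^d\to\R^d$, indexed by $m\in(0,\infty)^d$, and a constant $C_d$ depending only on $d$, such that for all $x,z\in\R^d$:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $\|x\|_m^2\leq\Psi_m(x)\leq\|x\|_m^2+C_d\eps^2\max_j\bar m_j$;
\item $\Psi_m(x+z)\leq\Psi_m(x)+\langle\gamma_m(x),z\rangle_m+2\|z\|_m^2$, and $\|\gamma_m(x)\|_m^2\leq8\Psi_m(x)$;
\item $\langle\gamma_m(x),w\rangle_m\leq4(\langle x,w\rangle_m-\eps)_+$ for every $w\in\{-1,0,1\}^d$;
\item $\Psi_{m'}(x)\leq\Psi_m(x)+C_d\eps^2\sum_j(\bar m'_j-\bar m_j)$ whenever $m'\geq m$ coordinatewise.
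\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:potential}. By (iii), a step that points outward by at most $\eps$ costs nothing to first order. By (ii), the sample-mean errors can be treated as martingale increments, so that we pay for their variance and not their total variation.

\section{Wald inference for linear targets}\label{sec:inference}

Fix a nonempty set of arms $I$. For a deterministic $u\in\R^I\setminus\{0\}$, define
\begin{align*}
 W_T(u)=\frac{\sum_{j\in I}u_j(\bar X_{j,n_{j,T}}-\mu_j)}{\big(\sum_{j\in I}u_j^2\hat\sigma_{j,n_{j,T}}^2/n_{j,T}\big)^{1/2}},
\end{align*}
with the value zero if the denominator is zero. As in \cite{FHLXZ}, we require the effective sample sizes to diverge:
\begin{align}\label{eq:effective}
 n_{j,T}\sigma_j^2\pto\infty,\qquad j\in I.
\end{align}
Arms outside $I$ enter our conditions only through $\bar\sigma$.

\subsection{Fixed linear targets}

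\begin{theorem}\label{thm:fixed}
Let $f_T=0$. Suppose that \eqref{eq:effective} holds and that $\beta_j\geq c_T^{-\alpha}$ for $j\in I$, with $\alpha<5/6$ fixed. Then, for every sequence of environments and every fixed $u\in\R^I\setminus\{0\}$,
\begin{align*}
 W_T(u)\dto N(0,1).
\end{align*}
\end{theorem}

We prove this in Appendix~\ref{app:fixed}. For $\alpha\geq3/4$, the counts need not be predictable from the environment, so some rewards must be revealed in advance. It is no longer clear which arms to reveal, since any arm may influence any other. We therefore reveal a block of observations from every arm.

Early observations supply too little energy to matter, and late observations move the indices too little. Only an intermediate block can change the standard error of the target at first order. We smooth the contribution of this block until the index is again convex in the count, and we run the policy on the resulting indices. This auxiliary policy predicts the final standard error. For the arms in the target, the block is a vanishing fraction of the final sample, so the remaining observations give the Gaussian limit.

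\subsection{Uniformity over target coefficients}

Define
\begin{align*}
 D_T=\sup_{u\in\R^I\setminus\{0\}}\ \sup_{z\in\R}\big|\Prob\{W_T(u)\leq z\}-\Phi(z)\big|,
\end{align*}
where $\Phi$ is the distribution function of $N(0,1)$.

\begin{theorem}\label{thm:uniform}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Suppose that \eqref{eq:effective} holds and that $\beta_j\geq c_T^{-\alpha}$ for $j\in I$, with $\alpha<3/4$ fixed. Then $D_T\to0$ for every sequence of floors and environments.
\item Suppose $K\geq2$, $I=\{1,2\}$ and $f_T=O(c_T^{-3/4})$. There are deterministic environments and reward laws satisfying \eqref{eq:effective} and $\beta_1,\beta_2\geq c_T^{-3/4}$ for which arm 1 is unstable and $D_T\not\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. Part (ii) transfers the two-arm example of \cite{FHLXZ} to our initialization. Part (i) shows that no combinatorial structure and no schedule of action sets can lower the exponent at which the uniform approximation fails.

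\begin{remark}
Independence of the environment cannot be dropped. An environment that observes the rewards can force an arm to be pulled and withdraw it as soon as its studentized error exceeds $2$. For a fixed nondegenerate law, this happens with probability tending to one, by the law of the iterated logarithm.
\end{remark}

\section{The variance floor}\label{sec:floor}

The experimenter does not know the variance ratios but does control the floor. Since $\beta_j\geq2f_T$, the preceding theorem determines how large the floor must be. To measure its cost, let
\begin{align*}
 \mathrm{Reg}_T=\sum_{t=1}^T\Big[\max_{a\in\cA_t}\{g_t(a)+a\cdot\mu\}-g_t(a_t)-a_t\cdot\mu\Big].
\end{align*}

\begin{corollary}\label{cor:floor}
Let $K\geq2$ and $f_T=c_T^{-\alpha}$ with $\alpha\geq0$. Then $D_T\to0$ for all sets $I$, all environments and all reward laws satisfying \eqref{eq:effective} if and only if $\alpha<3/4$. Moreover, with probability tending to one,
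\begin{align*}
 \mathrm{Reg}_T\lesssim\sum_j\sigma_j\sqrt{c_Tn_{j,T}}+c_T^2+c_T^{1/2-\alpha}\sqrt T.
\end{align*}
\end{corollary}

See Appendix~\ref{app:floor} for the proof. Only the last term is due to the floor. A constant floor, which gives a Hoeffding-type bonus, makes it of order $\sqrt{T\log T}$. For $1/2<\alpha<3/4$ it is $o(\sqrt T)$, and the floor adds $o(n^{-1/2})$ to the bonus at count $n$.

\section{Discussion}\label{sec:discussion}

Wald inference under variance-aware UCB needs neither a stationary decision problem nor any structure in the action sets. Uniformly over targets, the admissible heterogeneity of the variances has the same exponent as for two arms. Fixed targets tolerate strictly more.

We do not claim that the exponent $5/6$ is sharp. It arises from the amount of smoothing needed to keep the auxiliary indices convex. We do not know whether some environment invalidates a fixed target when the variance ratios are smaller.

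The constants grow very rapidly with $K$, so the results concern a fixed number of arms and do not give useful numerical error bounds. Our proof also uses the initial sample of size $\lceil\sqrt{c_T}\rceil$ to control the effect of single pulls. Finally, if rewards within a round were correlated, the standard error of a linear target would involve the number of times two arms are pulled together. Theorem~\ref{thm:counts} does not control these joint counts.

\begin{thebibliography}{99}\small
\bibitem{LW} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 1982.
\bibitem{KZ21} A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. \emph{NeurIPS}, 2021.
\bibitem{KZ24} K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. Preprint, 2024.
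\bibitem{HKZ} Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. Preprint, 2024.
\bibitem{FHLXZ} Y. Fan, Y. Han, J. Lv, X. Xu and Z. Zhou. Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.
\bibitem{AMS} J.-Y. Audibert, R. Munos and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoret. Comput. Sci.} 410, 2009.
\bibitem{GKJ} Y. Gai, B. Krishnamachari and R. Jain. Combinatorial network optimization with unknown variables. \emph{IEEE/ACM Trans. Netw.} 20, 2012.
\bibitem{CWY} W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: general framework and applications. \emph{ICML}, 2013.
\bibitem{KWAS} B. Kveton, Z. Wen, A. Ashkan and C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}, 2015.
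\bibitem{MM} N. Merlis and S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. \emph{COLT}, 2019.
\bibitem{KNS} R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. \emph{Mach. Learn.} 80, 2010.
\bibitem{XCX} H. Xie, J. Cao and K. Xu. Adaptive combinatorial experimental design: Pareto optimality for decision-making and inference. arXiv:2602.24231.
\bibitem{YZ} S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.
\bibitem{HSCPK} B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj and K. Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.
\bibitem{PK} S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.
\bibitem{CL} Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472.
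\bibitem{SZKGKB} Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
\bibitem{WCL} L. Wang, Y. Chen and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
\bibitem{HHZWA} V. Hadad, D.~A. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118, 2021.
\bibitem{HRMS} S.~R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49, 2021.
\bibitem{BL} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.} 26, 1970.
\bibitem{DI} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics} 35, 1991.
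\bibitem{KV} P. Krej\v{c}\'i and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. \emph{Z. Anal. Anwend.} 20, 2001.
\bibitem{St} G.~W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112, 1989.
\bibitem{To} M.~J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.} 38, 1990.
\bibitem{MT} A. Mielke and F. Theil. On rate-independent hysteresis models. \emph{NoDEA} 11, 2004.
\bibitem{BKS} M. Brokate, P. Krej\v{c}\'i and H. Schnabel. On uniqueness in evolution quasivariational inequalities. \emph{J. Convex Anal.} 11, 2004.
\bibitem{Fr} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:stability}: Allocation stability}\label{app:stability}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

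\begin{proof}
Relabel the coordinates so that $\bar m_1\geq\cdots\geq\bar m_d$, breaking ties by the original labels. Distances and projections are taken in $\|\cdot\|_m$ unless we say otherwise.

\paragraph{A finite family of lists.}
The \emph{pivot} of a nonzero vector is the position of its last nonzero coordinate. We consider lists $\mathbf v=(v_1,\ldots,v_p)$ with pivots $k_1<\cdots<k_p$. The \emph{height} of such a list is $r(\mathbf v)=\sum_q2^{d-k_q}$.

Suppose $w\in\{-1,0,1\}^d$ lies outside the span $L$ of $\mathbf v$. Starting from $w$, subtract a multiple of $v_q$ to cancel the last nonzero coordinate whenever the current pivot is $k_q$. This ends with a vector $v\in w+L$ whose pivot $k$ is not among the $k_q$. Define $\mathbf v*w$ to consist of the vectors $v_q$ with $k_q<k$, followed by $v$. Since $2^{d-k}>\sum_{i>k}2^{d-i}$, we have $r(\mathbf v*w)\geq r(\mathbf v)+1$.

Let $\cL$ be the family of lists generated from the empty list by this operation. It is finite because heights are less than $2^d$. It is closed under taking prefixes, by induction, because every proper prefix of $\mathbf v*w$ is a prefix of $\mathbf v$. It does not depend on $m$.

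Restrict $v$ and $L$ to coordinates $k,\ldots,d$. The restriction of $v$ has pivot $k$, while every nonzero restriction of an element of $L$ has pivot greater than $k$. The Euclidean distance between them is therefore positive. By finiteness it is at least some $\kappa_d>0$. Since $m_j\leq\bar m_k$ for $j\geq k$,
\begin{align}\label{eq:dist-lower}
 \dist(w,L)^2=\dist(v,L)^2\geq\kappa_d^2/\bar m_k.
\end{align}

\paragraph{A maximum of quadratics.}
Choose $A>d$ with $\kappa_d\sqrt{A-d}>1+2d^2$, and set
\begin{align*}
 \Omega(\mathbf v)=\sum_{q=1}^pA^{r(v_1,\ldots,v_q)}\bar m_{k_q},\qquad
 V_m(x)=\max_{\mathbf v\in\cL}\big\{\eps^2\Omega(\mathbf v)+\dist(x,\operatorname{span}\mathbf v)^2\big\}.
\end{align*}
This function is convex and satisfies the bounds in (i). We claim that its directional derivative satisfies
\begin{align}\label{eq:directional}
 V_m'(x;w)>0\quad\Longrightarrow\quad\langle x,w\rangle_m>\eps,\qquad w\in\{-1,0,1\}^d.
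\end{align}
If the derivative is positive, some maximizing list $\mathbf v$ has $\langle x-Px,w\rangle_m>0$, where $P$ is the projection onto its span $L$. In particular, $w\notin L$. Write $r=r(\mathbf v)$, and let $P_q$ project onto the span of $v_1,\ldots,v_q$, with $P_0=0$.

Comparing $\mathbf v$ with its prefix of length $q-1$ gives
\begin{align*}
 \|P_qx-P_{q-1}x\|_m^2\leq\|Px-P_{q-1}x\|_m^2\leq d\eps^2A^r\bar m_{k_q}.
\end{align*}
The vector $P_qx-P_{q-1}x$ is supported on the first $k_q$ coordinates. The restriction of $w$ to these coordinates has squared norm at most $2d/\bar m_{k_q}$. Applying Cauchy--Schwarz and summing over $q$, we obtain
\begin{align}\label{eq:proj-small}
 |\langle Px,w\rangle_m|\leq2d^2\eps A^{r/2}.
\end{align}

Next compare $\mathbf v$ with $\mathbf v*w$, whose last pivot is $k$ and whose span lies in $L+\R w$. The discarded vectors contribute at most $dA^r\bar m_k$ to $\Omega$, while the new vector contributes at least $A^{r+1}\bar m_k$. Hence
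\begin{align*}
 \frac{\langle x-Px,w\rangle_m^2}{\dist(w,L)^2}
 =\dist(x,L)^2-\dist(x,L+\R w)^2\geq\eps^2A^r(A-d)\bar m_k.
\end{align*}
By \eqref{eq:dist-lower}, $\langle x-Px,w\rangle_m\geq\kappa_d\sqrt{A-d}\,\eps A^{r/2}$. Together with \eqref{eq:proj-small}, this proves \eqref{eq:directional}.

We now check (iv) for $V_m$. Increasing the masses decreases all distances, which suffices if no rounded mass changes. Otherwise, let $m_*$ be the largest new rounded mass among those that change. The coordinates with $\bar m'_j>m_*$ have unchanged rounded masses and occupy the same initial positions in both orderings. Given a list in the new ordering, keep the prefix whose pivots lie in these positions. This prefix represents the same vectors, with the same $\Omega$, in the old ordering. Passing to it does not decrease the distance to $x$, and it decreases $\Omega$ by at most $dA^{2^d}m_*$. Since $m_*\leq2\sum_j(\bar m'_j-\bar m_j)$, (iv) follows.

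\paragraph{Smoothing.}
Let $\Psi_m(x)=2\min_y\{V_m(y)+\|x-y\|_m^2\}$. With $y$ the unique minimizer, let $\gamma_m(x)=4(x-y)$. Properties (i) and (iv) are inherited from $V_m$, since $2\min_y\{\|y\|_m^2+\|x-y\|_m^2\}=\|x\|_m^2$. Using the same $y$ at $x+z$ gives the first part of (ii), and $V_m\geq0$ gives the second. For (iii), suppose $\langle\gamma_m(x),w\rangle_m>0$. Minimality gives $V_m'(y;w)\geq2\langle x-y,w\rangle_m>0$. By \eqref{eq:directional}, $\langle y,w\rangle_m>\eps$, so $\langle x,w\rangle_m>\eps+\langle\gamma_m(x),w\rangle_m/4$.
\end{proof}

\subsection{Comparison with an auxiliary policy}\label{app:comparison}

We condition on the environment and treat it as deterministic. For real $n$ and a set $J$, write
\begin{align*}
 S_j(n;J)=\sum_{k\leq n,\ k\in J}(X_{j,k}-\mu_j),\qquad S_j(n)=S_j(n;\mathbb N).
\end{align*}
Let $\nu_j=n_0\vee\lfloor\sigma_j^{-2}\rfloor$, with $\nu_j=\infty$ if $\sigma_j=0$, and put
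\begin{align*}
 \psi(n)=\frac1n\min\{\ell\sqrt c,\ c\bar\sigma\sqrt n\}.
\end{align*}
Given deterministic cutoffs $h_j\in[0,\infty]$, set $Y_j(n)=S_j(n;(\nu_j,h_j])$. Lemma~\ref{lem:event} provides an event $\cE$ of probability $1-O(1/c)$ on which, for all $j$ and all integers $n\in[n_0,2T]$,
\begin{align}\label{eq:basic-errors}
 |Y_j(n)|\lesssim\ell\sigma_j\sqrt{n\wedge h_j},\qquad
 \frac{|S_j(n\wedge\nu_j)|}{n}+|\hat B_j(n)-B_j(n)|\lesssim\psi(n).
\end{align}

\begin{proposition}\label{prop:comparison}
Fix $\theta\in(0,1)$ and $C_0\geq1$. Let $\eps_0\geq0$ and $\Gamma:(0,\infty)\to(0,\infty)$ be deterministic. Suppose that:
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item The functions $F_j:[n_0,2T]\to\R$ are determined by the rewards $X_{i,k}$ with $k\notin(\nu_i,h_i]$. They are convex, and their right derivatives satisfy $B_j(n)/(4n)\leq-F_j'(n)\leq2B_j(n)/n$.
\item On $\cE$, $|U_j(n)-\mu_j-F_j(n)-Y_j(n)/n|\leq\eps_0+C_0\psi(n)$ for all integers $n\in[n_0,2T]$.
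\item The ratio $\Gamma(m)/m^\theta$ is nondecreasing, $\Gamma(m)/m$ is nonincreasing, and for all $j$, $n\geq n_0$ and $m>0$,
\begin{align*}
 \frac{\sigma_j^2(n\wedge h_j)}{nB_j(n)}\leq\Gamma\Big(\frac n{B_j(n)}\Big),\qquad
 \eps_0^2m\leq\Gamma(m),\qquad \bar\sigma^4m\leq c^2\Gamma(m)^3.
\end{align*}
\end{enumerate}
Let $n^\circ_{j,t}$ be the counts obtained from \eqref{eq:policy} with indices $\mu_j+F_j$. Write $n^-$ and $n^+$ for the smaller and larger of $n_{j,t}$ and $n^\circ_{j,t}$. With probability $1-O(1/c)$, for all $j$ and $t\leq T$,
\begin{align}\label{eq:comparison}
 \Big(\frac{n^+-n^-}{n^+}\Big)^2\lesssim\ell^{K+2}\,\frac{\sqrt c+\Gamma\big(n^+/B_j(n^-)\big)}{n^+B_j(n^-)}.
\end{align}
The constants may also depend on $\theta$ and $C_0$.
\end{proposition}

\begin{proof}
\textit{Masses and energies.} Let $\delta_{j,t}=n_{j,t}-n^\circ_{j,t}$, and define
\begin{align*}
 \frac1{m_{j,t}}=-\int_0^1F_j'\big(zn_{j,t}+(1-z)n^\circ_{j,t}\big)\,dz,\qquad
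 e_{j,t}=\frac{\delta_{j,t}^2}{m_{j,t}},\qquad
 q_{j,t}=\frac{m_{j,t}\sigma_j^2(n_{j,t}\wedge h_j)}{n_{j,t}^2}.
\end{align*}
We omit the time index when it is clear. Then $F_j(n_j)-F_j(n_j^\circ)=-\delta_j/m_j$. By convexity, $m_{j,t}$ is nondecreasing in $t$. By (a), it lies in $[1/2,16T^2]$.

Call arm $j$ \emph{balanced} if $n^+\leq2n^-$. We have
\begin{align}\label{eq:mass}
 m_j\asymp n^+/B_j(n^-).
\end{align}
For a balanced arm this follows from (a) and the scaling $B_j(n)/z\leq B_j(zn)\leq B_j(n)/\sqrt z$ for $z\geq1$. For an unbalanced arm, the same scaling gives $F_j(n^-)-F_j(n^+)\asymp B_j(n^-)$, and $|\delta_j|\asymp n^+$. In particular, an unbalanced arm has
\begin{align}\label{eq:unbalanced}
 |\delta_j|/m_j\asymp B_j(n^-),\qquad e_j\asymp n^+B_j(n^-)\geq c.
\end{align}

\textit{A stopping time.} Put $G(m)=\sqrt c+\Gamma(m)$ and $\Lambda_k=\ell^2(3\ell)^{k+1}$ for $k\geq-1$. A \emph{level} is a power of two in $[1/2,32T^2]$; there are $O(c)$ levels. Arm $j$ is \emph{light} at level $M$ if $\bar m_j\leq M$, and \emph{heavy} otherwise. Let $\tau$ be the first time at which the following statement fails, with $\tau=\infty$ if it never does:
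\begin{align}\label{eq:induction}
 \sum_{j\text{ light}}e_j\leq\Lambda_kG(M)\quad\text{for all $M$ and $0\leq k<K$ such that at most $k$ arms are heavy.}
\end{align}
Taking $M=\bar m_j$ gives $e_j\leq2\Lambda_{K-1}G(m_j)$ before $\tau$. By \eqref{eq:mass}, it therefore suffices to show that $\Prob(\tau<\infty)=O(1/c)$.

All times below are at most $\tau\wedge T$. Since $e_{j,t}\leq2e_{j,t-1}+4$, we have $e_j\leq c^{1/4}G(m_j)$ at these times, including at $\tau$. With \eqref{eq:unbalanced}, this gives
\begin{align}\label{eq:unbalanced-energy}
 e_j\leq2c^{1/4}\Gamma(m_j)\qquad\text{for unbalanced arms.}
\end{align}
Moreover, for every arm,
\begin{align}\label{eq:q-bound}
 q_j\lesssim\Gamma(m_j),\qquad m_j/n_j^2\lesssim G(m_j).
\end{align}
Indeed, if $n_j^\circ\leq2n_j$, then $m_j\lesssim n_j/B_j(n_j)\leq n_j^2/c$. The first inequality in (c) and monotonicity of $\Gamma(m)/m$ then bound $q_j$. If $n_j^\circ>2n_j$, then $m_j\asymp e_j/B_j(n_j)^2$. Thus $q_j\lesssim e_j/c$ and $m_j/n_j^2\lesssim e_j/c^2$, and \eqref{eq:unbalanced-energy} applies. These bounds do not use $\cE$.

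\textit{The selection inequality.} Fix $k$ and $M$. Let $G=G(M)$ and $\eps_1=\sqrt{G/M}$, so that $\eps_0\leq\eps_1$. The set of heavy arms only grows, and we consider the initial period during which it has at most $k$ elements. Define
\begin{align*}
 x_{j,t}=\delta_{j,t}-\frac{m_{j,t}}{n_{j,t}}Y_j(n_{j,t}),\qquad w_t=a_t-a_t^\circ\in\{-1,0,1\}^K,
\end{align*}
where $a_t^\circ$ is the auxiliary action. Note that $x_{j,0}=0$. Each policy weakly prefers its own action to the other's. Adding these two inequalities cancels $g_t$. By (b), on $\cE$,
\begin{align}\label{eq:selection}
 \sum_j\frac{w_{t,j}x_{j,t-1}}{m_{j,t-1}}\leq\sum_j|w_{t,j}|\{\eps_0+C_0\psi(n_{j,t-1})\}.
\end{align}
This is the only property of the environment that we use.

Suppose arm $j$ is heavy at time $t-1$. At most $k-1$ arms are then heavy at level $\bar m_j$, so $e_j\leq\Lambda_{k-1}G(\bar m_j)$ by \eqref{eq:induction}. Since $G(m)/m$ is nonincreasing, \eqref{eq:basic-errors} and \eqref{eq:q-bound} give
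\begin{align}\label{eq:heavy}
 |\delta_j|/m_j\lesssim\sqrt{\Lambda_{k-1}}\,\eps_1,\qquad
 |Y_j(n_j)|/n_j\lesssim\ell\sqrt{q_j/m_j}\lesssim\ell\eps_1.
\end{align}
Set $\eps=C_1\sqrt{\Lambda_{k-1}}\,\eps_1$ for a sufficiently large constant $C_1$. Then \eqref{eq:selection} implies
\begin{align}\label{eq:light-selection}
 \sum_{j\text{ light}}\frac{w_{t,j}x_{j,t-1}}{m_{j,t-1}}\leq\eps+C_0R_t,\qquad
 R_t=\sum_j|w_{t,j}|\psi(n_{j,t-1})\one\{\psi(n_{j,t-1})>\eps_1\}.
\end{align}

\textit{Summable errors.} Let $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ use the coordinates that are light at time $t$, with their masses at that time. We claim that
\begin{align}\label{eq:summable}
 \sum_t\big(R_t+\|w_t\|_{t-1}^2\big)\lesssim\ell^2G.
\end{align}
Consider one arm, and let $z=n_{j,t-1}+n^\circ_{j,t-1}$. Each value of $z$ occurs in at most one round with $w_{t,j}\neq0$.

While the arm is balanced, its contribution to the squared norms is $O(\sum_{z\geq n_0}B_j(z)/z)=O(\sqrt c)$. Its contribution to $\sum_tR_t$ is at most a constant times
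\begin{align*}
 \sum_{z\leq3\ell\sqrt c/\eps_1}\psi(z)
 \lesssim\ell\sqrt c\,\Big\{1+\log_+\frac{c^{3/2}\bar\sigma^2}{\eps_1}\Big\}
 \lesssim\ell\sqrt c\,(\ell+\log G)\lesssim\ell^2G.
\end{align*}
Here we used $\bar\sigma^2/\eps_1\leq cG$, which follows from (c), and $\log G\leq\log\sqrt c+G/\sqrt c$.

While the arm is unbalanced, \eqref{eq:unbalanced} and $n^+\geq\sqrt c$ give
\begin{align*}
 \psi(n_j)+1/m_j\lesssim\ell c^{-1/2}|\delta_j|/m_j.
\end{align*}
If the arm is heavy, this is at most $\eps_1$ by \eqref{eq:heavy}, so it contributes nothing. Suppose it is light, with rounded mass $m$. By \eqref{eq:unbalanced-energy}, $z\lesssim|\delta_j|\lesssim\{c^{1/4}m\Gamma(m)\}^{1/2}$, which also bounds the number of contributing rounds. Their total contribution is $O(\ell c^{-1/4}\Gamma(m))$. The sum over levels $m\leq M$ is geometric by (c). This proves \eqref{eq:summable}.

\textit{The sample-mean errors.} Write $x_t-x_{t-1}=w_t+b_t+\zeta_t$, where
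\begin{align*}
 b_{t,j}=-\Big(\frac{m_{j,t}}{n_{j,t}}-\frac{m_{j,t-1}}{n_{j,t-1}}\Big)Y_j(n_{j,t-1}),\qquad
 \zeta_{t,j}=-\frac{m_{j,t}}{n_{j,t}}\{Y_j(n_{j,t})-Y_j(n_{j,t-1})\}.
\end{align*}
Let $\cG_t$ be generated by the rewards observed through round $t$ and all rewards outside the blocks $(\nu_j,h_j]$. The counts and masses at time $t$ are $\cG_{t-1}$-measurable, and $\E[\zeta_t\mid\cG_{t-1}]=0$. Also,
\begin{align*}
 \frac{\E[\zeta_{t,j}^2\mid\cG_{t-1}]}{m_{j,t}}\leq q_{j,t}\frac{a_{t,j}}{n_{j,t}},\qquad
 \frac{|b_{t,j}|}{\sqrt{m_{j,t}}}\lesssim\ell\sqrt{q_{j,t}}\Big(\frac{m_{j,t}-m_{j,t-1}}{m_{j,t}}+\frac{a_{t,j}}{n_{j,t}}\Big),
\end{align*}
where the second bound holds on $\cE$.

Consider the rounds with $\bar m_{j,t}=m$, and let $t_0$ be the first of them. The relative mass increments in these rounds sum to at most $2$. By \eqref{eq:q-bound},
\begin{align*}
 q_{j,t}\leq2q_{j,t_0}\,n_{j,t_0}/n_{j,t}\lesssim\Gamma(m)\,n_{j,t_0}/n_{j,t}.
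\end{align*}
Sum first over these rounds and then over levels $m\leq M$. Together with the second part of \eqref{eq:q-bound}, this gives
\begin{align}\label{eq:impulses}
 \sum_t\E[\|\zeta_t\|_t^2\mid\cG_{t-1}]\lesssim G,\qquad \max_t\|\zeta_t\|_t^2\lesssim G,\qquad
 \one_{\cE}\sum_t\|b_t\|_t\lesssim\ell\sqrt G.
\end{align}

\textit{The potential.} Apply Lemma~\ref{lem:potential}, with the above $\eps$, to the light coordinates of $x$. The initial potential is $O(\eps^2M)=O(\Lambda_{k-1}G)$. We divide round $t$ into three updates.
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item Add $w_t$. By parts (ii) and (iii) of the lemma, \eqref{eq:light-selection} and \eqref{eq:summable}, these updates increase the potential by a total of $O(\ell^2G)$ on $\cE$.
\item Delete the coordinates that have become heavy, and increase the remaining masses. There are at most $K$ deletions, each costing $O(\eps^2M)$ by part (i). The mass changes cost $O(\eps^2M)$ in total by part (iv).
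\item Add $b_t+\zeta_t$. Let $\Psi_t^-$ and $\gamma_t$ be the values of $\Psi$ and $\gamma$ just before this update; both are $\cG_{t-1}$-measurable. By part (ii), the increase is at most
\begin{align*}
 \sqrt{8\Psi_t^-}\,\|b_t\|_t+\langle\gamma_t,\zeta_t\rangle_t+4\|b_t\|_t^2+4\|\zeta_t\|_t^2.
\end{align*}
\end{enumerate}
Put $\Lambda=\ell\Lambda_{k-1}\geq\ell^3$. Apply \eqref{eq:freedman} to the stopped martingales with increments
\begin{align*}
 \langle\gamma_t,\zeta_t\rangle_t\one\{\Psi_t^-\leq\Lambda G\}
 \qquad\text{and}\qquad
 \|\zeta_t\|_t^2-\E[\|\zeta_t\|_t^2\mid\cG_{t-1}].
\end{align*}
By \eqref{eq:impulses}, the first has increments $O(\sqrt\Lambda G)$ and predictable variance $O(\Lambda G^2)$. For the second, these are $O(G)$ and $O(G^2)$. With probability $1-O(c^{-3})$, the two martingales stay below $C\ell\sqrt\Lambda G$ and $C\ell G$.

Work on this event and on $\cE$. If the potential has been at most $\Lambda G$ after all earlier updates, then after the next one it is at most
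\begin{align*}
 C\big(\Lambda_{k-1}+\ell^2+\ell\sqrt\Lambda\big)G\leq\Lambda G.
\end{align*}
By induction it never exceeds $\Lambda G$. Part (i) of the lemma and \eqref{eq:q-bound} now give
\begin{align*}
 \sum_{j\text{ light}}e_{j,t}\leq2\|x_t\|_t^2+C\ell^2\sum_{j\text{ light}}q_{j,t}\leq3\Lambda G=\Lambda_kG.
\end{align*}
This includes $t=\tau$ if at most $k$ arms are heavy then. Hence the pair $(k,M)$ cannot violate \eqref{eq:induction} at $\tau$. A union bound over the $O(c)$ pairs finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counts}}

\begin{proof}
Apply Proposition~\ref{prop:comparison} with $F_j=B_j$, $h_j=\infty$, $\eps_0=0$, $\theta=1/3$ and $\Gamma(m)=(\bar\sigma^4m/c)^{1/3}$. The function $B_j$ is convex, with $B_j/2\leq-nB_j'\leq B_j$, so (a) holds. Condition (b) follows from \eqref{eq:basic-errors}, and (c) follows from \eqref{eq:noise-energy}. Here $n^\circ=n^\star$, and \eqref{eq:comparison} becomes
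\begin{align}\label{eq:counts-strong}
 \Big(\frac{n^+-n^-}{n^+}\Big)^2\lesssim\ell^{K+2}\bigg\{\frac{\sqrt c}{n^+B_j(n^-)}+\Big(\frac{\bar\sigma^2}{\sqrt c\,n^+B_j(n^-)^2}\Big)^{2/3}\bigg\}.
\end{align}
Now use $n^+B_j(n^-)\geq c\vee\omega_j\sqrt{cn^\star_{j,t}}$ and $n^+B_j(n^-)^2\geq c\omega_j^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}: Wald inference}

It suffices to prove the Gaussian limits for deterministic sequences of environments. Indeed, by \eqref{eq:effective} and Markov's inequality, there are numbers $r_T\to\infty$ and sets of environments, of probability tending to one, on which
\begin{align*}
 \Prob\Big(\min_{j\in I}n_{j,T}\sigma_j^2\leq r_T\ \Big|\ \text{environment}\Big)\leq1/r_T.
\end{align*}
Every deterministic sequence chosen from these sets satisfies \eqref{eq:effective}. Choosing one that nearly maximizes the conditional approximation error shows that this error tends to zero uniformly on the sets. We can then average over the environment.

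By Lemma~\ref{lem:random-index}(i), $\hat\sigma_{j,n_{j,T}}/\sigma_j\pto1$ for $j\in I$. We may therefore replace $W_T(u)$ by
\begin{align*}
 \widetilde W=\frac1v\sum_{j\in I}u_js_jZ_j,\qquad
 s_j=\frac{\sigma_j}{\sqrt{n_{j,T}}},\qquad
 Z_j=\frac{S_j(n_{j,T})}{\sigma_j\sqrt{n_{j,T}}},\qquad
 v^2=\sum_{j\in I}u_j^2s_j^2.
\end{align*}
The two statistics differ by a factor $1+\op(1)$, uniformly in $u$. A superscript $\star$ or $\circ$ on $s_j$ or $v$ indicates that the corresponding final counts are used.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We may assume that $u_j\neq0$ for all $j\in I$ and that $\alpha\geq3/4$. Set $\eta=(5/3-2\alpha)/8\in(0,1/48]$.

\subsubsection{Predicting standard errors at a given scale}

For a deterministic scale $s>0$, define
\begin{align*}
 h_j=\frac{\sigma_j^2}{s^2}c^{-4/3+8\eta},\qquad \bar h_j=\frac{\sigma_j^2}{s^2}c^{-1/2},\qquad J_j=(\nu_j\vee h_j,\bar h_j].
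\end{align*}
Let $\mathcal H$ be generated by the rewards $X_{j,k}$ with $k\in J_j$, over all arms $j$.

\begin{lemma}\label{lem:prediction}
There are $\mathcal H$-measurable counts $n^\circ_{j,T}$ such that, with probability $1-O(1/c)$, each $j\in I$ satisfies at least one of
\begin{align*}
 s_j\vee s_j^\circ<sc^{-2\eta},\qquad s_j\wedge s_j^\circ>sc^{2\eta},\qquad
 |n_{j,T}/n^\circ_{j,T}-1|\leq c^{-\eta/3}.
\end{align*}
\end{lemma}

\begin{proof}
\textit{The auxiliary indices.} Put $\lambda=c^{-1/3+\eta}$, and use this value in Lemma~\ref{lem:event}. Fix a smooth probability density $\chi$ with support in $(0,1)$. Define
\begin{align*}
 Q_j(n)=S_j(n;J_j),\qquad \widetilde Q_j(n)=\int_0^1\chi(z)Q_j(ne^{-\lambda z})\,dz,\qquad \phi_j(n)=\widetilde Q_j(n)/n.
\end{align*}
These functions vanish unless $n>h_j\vee\sigma_j^{-2}$. On $\cE$, we have $|Q_j(n)|\lesssim\ell\sigma_j\sqrt n$, and the oscillation of $Q_j$ on $[ne^{-\lambda},n]$ is $O(\sigma_j\sqrt{\lambda n\ell}+\ell)$.

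As a function of $\log n$, $\widetilde Q_j$ is a convolution with a kernel of width $\lambda$. For $i=1,2$, its $i$th derivative in $\log n$ is therefore at most $C\lambda^{-i}$ times this oscillation. Hence
\begin{align*}
 n|\phi_j'(n)|+n^2|\phi_j''(n)|\lesssim\frac{\ell\sigma_j}{\lambda^{3/2}\sqrt n}+\frac{\ell}{\lambda^2n}=o(B_j(n))
\end{align*}
uniformly in $n$. On each branch of $B_j$ we have $n^2B_j''\geq3B_j/4$, and $B_j'$ jumps upward where the branches meet. Thus $B_j+\phi_j$ satisfies the convexity and derivative conditions of Proposition~\ref{prop:comparison}(a) on $\cE$. Let $F_j=B_j+\phi_j$ whenever these conditions hold, and let $F_j=B_j$ otherwise. Then (a) always holds, and the auxiliary counts are $\mathcal H$-measurable.

\textit{The remaining index error.} Set $\eps_0=sc^{1/2-3\eta}$. Beyond the errors in \eqref{eq:basic-errors}, condition (b) involves two terms. On $\cE$ they satisfy
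\begin{align*}
 \frac{|Q_j(n)-\widetilde Q_j(n)|}{n}&\lesssim\sigma_j\sqrt{\frac{\lambda\ell}{h_j}}+\frac\ell n\one\{n\sigma_j^2>1\}\leq\sqrt\ell\,sc^{1/2-7\eta/2}+\psi(n),\\
 \frac{|S_j(n;(\nu_j\vee\bar h_j,\infty))|}{n}&\lesssim\frac{\ell\sigma_j}{\sqrt{\bar h_j}}=\ell sc^{1/4}.
\end{align*}
Both vanish if $\sigma_j=0$. The terms involving $s$ are $o(\eps_0)$, so (b) holds.

\textit{The noise energy.} Let
\begin{align*}
 E_0=\frac{\bar\sigma^2}{s}c^{-7/6+4\eta},\qquad y=\frac{\eps_0^2m}{E_0},\qquad \Gamma(m)=E_0(c^\eta y^\eta+y).
\end{align*}
We check (c) with $\theta=\eta$. Direct substitution gives $\bar\sigma^4m=c^{4/3-2\eta}E_0^3y$. Since $\Gamma(m)\geq E_0y^{1/3}$, the third inequality in (c) holds, and the second is immediate. The left side of the first is at most $\sigma_j\sqrt{h_j/c}\leq E_0$. By \eqref{eq:noise-energy}, it is also at most $c^{1/9}E_0y^{1/3}$, with $m=n/B_j(n)$. Finally, $\min\{1,c^{1/9}y^{1/3}\}\leq c^\eta y^\eta$.

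We now apply \eqref{eq:comparison} at time $T$, using $\Gamma(m)\leq2c^\eta(E_0+\eps_0^2m)$ and
\begin{align*}
 B_j(n^-)\geq\sqrt c\,(s_j\vee s_j^\circ),\qquad n^+B_j(n^-)\geq c\vee\frac{\sqrt c\,\sigma_j^2}{s_j\wedge s_j^\circ}.
\end{align*}
For $j\in I$ we have $\bar\sigma^2/\sigma_j^2\leq c^{5/3-8\eta}$, so
\begin{align*}
 \Big(\frac{n^+-n^-}{n^+}\Big)^2\lesssim\ell^{K+2}\bigg\{c^{-1/2}+c^{-3\eta}\,\frac{s_j\wedge s_j^\circ}{s}+c^{-5\eta}\Big(\frac{s}{s_j\vee s_j^\circ}\Big)^2\bigg\}.
\end{align*}
If the first two alternatives fail, the right side is $O(\ell^{K+2}c^{-\eta})$, which gives the third.
\end{proof}

\subsubsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The order of $v$ may be random, so we first reduce to finitely many scales. If $n^+/n^->c$ in \eqref{eq:counts-strong} for some $j\in I$, then $n^+B_j(n^-)^2\geq c^2\sigma_j^2\geq\bar\sigma^2$. The right side would tend to zero and the left side to one. Hence $v^\star/c\leq v\leq v^\star c$ with probability tending to one. Define
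\begin{align*}
 \varphi_s(v)=\Big(1-\frac{|\log(v/s)|}{\eta\log c}\Big)_+.
\end{align*}
As $s$ ranges over $v^\star c^{k\eta}$ with integers $|k|\leq1/\eta+1$, these functions sum to one on $[v^\star/c,v^\star c]$. It suffices to prove, for each such sequence $s$ and each $z\in\R$, that
\begin{align}\label{eq:local-cf}
 \E\big[\varphi_s(v)\big(e^{iz\widetilde W}-e^{-z^2/2}\big)\big]\longrightarrow0.
\end{align}

Use the auxiliary counts of Lemma~\ref{lem:prediction} at scale $s$, and work on the event in that lemma. Suppose $\varphi_s(v)+\varphi_s(v^\circ)>0$. One of $v,v^\circ$ then lies in $[sc^{-\eta},sc^\eta]$. Because the $u_j$ are fixed and nonzero, the second alternative of the lemma is impossible. Arms satisfying the first are negligible in both $v$ and $v^\circ$. Thus $v/v^\circ=1+o(1)$, and consequently
\begin{align}\label{eq:cutoffs}
 \varphi_s(v)-\varphi_s(v^\circ)\pto0.
\end{align}

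The remaining estimates are made on the $\mathcal H$-measurable event $\{\varphi_s(v^\circ)>0\}$. Let $I^\circ=\{j\in I:s_j^\circ\geq sc^{-2\eta}\}$, and define
\begin{align*}
 Z_j^\circ=\frac{S_j(n^\circ_{j,T};J_j^c)}{\sigma_j\sqrt{n^\circ_{j,T}}},\qquad
 W^\circ=\frac1{v^\circ}\sum_{j\in I^\circ}u_js_j^\circ Z_j^\circ.
\end{align*}
For $j\notin I^\circ$, the lemma gives $s_j/v\lesssim c^{-\eta}$. By \eqref{eq:effective} and Lemma~\ref{lem:event}, $|Z_j|\lesssim\ell$ with probability tending to one. These arms contribute $\op(1)$ to $\widetilde W$.

For $j\in I^\circ$, the third alternative holds. The revealed block is negligible, since
\begin{align*}
 \bar h_j/n^\circ_{j,T}=c^{-1/2}(s_j^\circ/s)^2\lesssim c^{2\eta-1/2},
\end{align*}
and Kolmogorov's inequality gives $\sup_n|Q_j(n)|=\Op(\sigma_j\bar h_j^{1/2})$. Conditionally on $\mathcal H$, the count $n^\circ_{j,T}$ is fixed and the rewards outside $J_j$ retain their law. Lemma~\ref{lem:random-index}(ii) therefore gives $Z_j=Z_j^\circ+\op(1)$. Each $Z_j^\circ$ has conditional variance at most one, so $\widetilde W=W^\circ+\op(1)$.

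Given $\mathcal H$, the variable $W^\circ$ is a sum of independent centered terms, with total variance $1-O(c^{-2\eta}+c^{2\eta-1/2})$. Each term is bounded by $\max_{j\in I^\circ}(n^\circ_{j,T}\sigma_j^2)^{-1/2}$, which is $\op(1)$ by \eqref{eq:effective}. The Berry--Esseen theorem, applied conditionally, yields
\begin{align*}
 \varphi_s(v^\circ)\big(\E[e^{izW^\circ}\mid\mathcal H]-e^{-z^2/2}\big)\pto0.
\end{align*}
Taking expectations and using \eqref{eq:cutoffs} proves \eqref{eq:local-cf}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\subsubsection{Sufficiency}
\begin{proof}
Theorem~\ref{thm:counts} gives $n_{j,T}/n^\star_{j,T}\pto1$ for $j\in I$, and hence $n^\star_{j,T}\sigma_j^2\to\infty$. By Lemma~\ref{lem:random-index}(ii),
\begin{align*}
 Z_j=\frac{S_j(n^\star_{j,T})}{\sigma_j\sqrt{n^\star_{j,T}}}+\op(1).
\end{align*}
The leading terms are independent across arms and satisfy Lindeberg's condition, so $(Z_j)_{j\in I}$ converges to a standard normal vector. Uniformly in $u$, the weights $(u_js_j/v)_{j\in I}$ differ by $\op(1)$ from the deterministic unit vector $(u_js_j^\star/v^\star)_{j\in I}$. Compactness of the unit sphere gives $W_T(u_T)\dto N(0,1)$ for every deterministic sequence $u_T\neq0$. Since $\Phi$ is continuous, $D_T\to0$.
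\end{proof}

\subsubsection{Sharpness}
\begin{proof}
We use the following consequences of \cite[Theorems 2.3 and 3.3, Proposition 2.6]{FHLXZ}. Consider two arms, one pull per round, $T$ pulls in total, no floor, and one initial pull per arm. Suppose
\begin{align*}
 \sigma_2=1/2,\qquad \sigma_1\asymp c^{-3/4},\qquad \mu_1-\mu_2=\sigma_2\sqrt{c/T}.
\end{align*}
Then every subsequence has a further subsequence along which $n_{1,T}\sqrt c/T$ converges in distribution to a positive nonconstant limit. In particular, \eqref{eq:effective} holds and arm 1 is unstable. These two facts imply $D_T\not\to0$.

Take symmetric two-point laws $\mu_j\pm\sigma_j$, with $\mu_2=1/2$ and $\sigma_1=2f_T\vee c^{-3/4}$. Then $\beta_1,\beta_2\geq c^{-3/4}$. Offer the two singleton actions, with $g_t=0$, for $T-2n_0$ rounds, and only the empty action afterward. For these laws, $\hat\sigma_{j,n}^2=\sigma_j^2-(\bar X_{j,n}-\mu_j)^2$. By the strong law for random signs, $\hat\sigma_{j,n}\geq\sigma_j/2\geq f_T$ for all $n\geq n_0$ with probability tending to one. On this event the floor is inactive.

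The initial sample has no effect either. Let $\tau_j$ be the first count at which the index of arm $j$, without the floor, is at most $3$. Then $n_0<c/3\leq\tau_j\leq\lceil c\rceil$. Under either initialization, an arm that has reached $\tau_j$ is not pulled again until the other arm reaches its own threshold. Both policies therefore pass through $(\tau_1,\tau_2)$ and agree from then on.
\end{proof}

\section{Proof for Section~\ref{sec:floor}: The variance floor}\label{app:floor}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Since $\beta_j\geq f_T$, the equivalence follows from the two parts of Theorem~\ref{thm:uniform}. On $\cE$, Lemma~\ref{lem:event} gives $|U_j(n)-\mu_j-B_j(n)|\leq B_j(n)$ for all relevant $n$. Every index then exceeds or equals its mean, so \eqref{eq:policy} bounds the regret in round $t$ by $2\sum_ja_{t,j}B_j(n_{j,t-1})$. Sum over rounds, using $B_j(n)\leq(\sigma_j+f_T)\sqrt{c/n}+c/n$.
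\end{proof}

\section{Probability lemmas}

We use Freedman's inequality \cite{Fr}. If a martingale $(\mathcal M_t)$ starts at zero, has increments bounded by $b$, and has predictable variance at most $V$, then
\begin{align}\label{eq:freedman}
 \Prob\Big(\sup_t|\mathcal M_t|\geq x\Big)\leq2\exp\Big\{-\frac{x^2}{2(V+bx/3)}\Big\}.
\end{align}
In particular, $\sup_t|\mathcal M_t|\lesssim\sqrt{V\ell}+b\ell$ with probability at least $1-c^{-3}$.

\begin{lemma}\label{lem:event}
Let $\lambda\in[1/c,1]$ be deterministic. There is an event $\cE$ of probability $1-O(1/c)$ on which \eqref{eq:basic-errors} holds and, for all arms and $1\leq n\leq2T$,
\begin{align*}
 |S_j(n)|\lesssim\sigma_j\sqrt{n\ell}+\ell,\qquad
 \sup_{ne^{-\lambda}\leq n'\leq n}|S_j(n)-S_j(n')|\lesssim\sigma_j\sqrt{\lambda n\ell}+\ell.
\end{align*}
\end{lemma}

\begin{proof}
For the first displayed bound, apply \eqref{eq:freedman} up to each of the $O(c)$ dyadic counts. For the second, apply it on each of the $O(c/\lambda)$ intervals $[e^{k\lambda},e^{(k+2)\lambda}]$. Kolmogorov's inequality at the dyadic counts also gives $|S_j(n)|\leq c\sigma_j\sqrt n$ for all $n\leq2T$, with probability $1-O(1/c)$.

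If $Y_j(n)\neq0$, then $(n\wedge h_j)\sigma_j^2>1$, so the first displayed bound gives the required estimate for $Y_j$. Also, $|S_j(n\wedge\nu_j)|$ is at most $n_0$ if $\nu_j=n_0$, and is $O(\ell)$ otherwise. Together with the Kolmogorov bound, this shows that it is $O(n\psi(n))$.

For the bonus, let $\tilde\sigma_{j,n}^2=n^{-1}\sum_{k\leq n}(X_{j,k}-\mu_j)^2$. Its summands have variance at most $\sigma_j^2$, so the same dyadic argument gives
\begin{align*}
 |\tilde\sigma_{j,n}^2-\sigma_j^2|\lesssim\sigma_j\sqrt{\ell/n}+\ell/n.
\end{align*}
Divide by $\sigma_j$ when $\sigma_j\geq\sqrt{\ell/n}$, and take square roots otherwise. Since $|\hat\sigma_{j,n}-\tilde\sigma_{j,n}|\leq|S_j(n)|/n$, we obtain $|\hat\sigma_{j,n}-\sigma_j|\lesssim\sqrt{\ell/n}$ for $n\geq n_0$. Hence $|\hat B_j(n)-B_j(n)|\lesssim\sqrt{c\ell}/n$, which is $O(\psi(n))$ when $n\sigma_j^2>c/4$. When $n\sigma_j^2\leq c/4$, both standard deviations are at most $\sqrt{c/n}$, and the two bonuses are equal.
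\end{proof}

\begin{lemma}\label{lem:random-index}
Let $N$ be a positive random integer that may depend on the rewards.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $N\sigma_j^2\pto\infty$, then $\hat\sigma_{j,N}/\sigma_j\pto1$.
\item For a deterministic set $J$, a deterministic integer $n\geq1$, $\delta\in(0,1)$ and $x>0$,
\begin{align*}
 \Prob\big(|S_j(N;J)-S_j(n;J)|>x\sigma_j\sqrt n,\ |N-n|\leq\delta n\big)\leq2\delta/x^2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \cite[Lemma D.6]{FHLXZ}. For part (ii), apply Kolmogorov's inequality to the $\lfloor\delta n\rfloor$ increments on each side of $n$.
\end{proof}

\end{document}
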